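# Worst-case hardness of robust sparse regression under restricted isometry, assuming randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust subset selection fits a sparse linear model by searching over both predictors and observations. The search is NP-hard, but so are its two halves, and each half has a polynomial-time substitute when the clean data are well conditioned. We show that the combination has none in the worst case, assuming the randomized exponential time hypothesis (ETH). The result concerns samples in which every sparse projection of the clean predictors and noise has a nearly standard normal empirical distribution and mean square, a condition that implies restricted isometry. On these samples, robust subset selection has error proportional to the noise level under any fixed contamination fraction below one half. Convex programs achieve such an error under a small constant fraction if only the response is contaminated, or if the condition also holds for dense projections. Yet when a vanishing fraction of the predictor rows is replaced, no polynomial-time estimator can guarantee a fixed improvement on the null model. This holds at every fixed finite signal-to-noise ratio and with a clean response. The proof rests on a Motzkin–Straus principle for norms of complex Gaussian polynomials.

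## 1 Introduction

Consider a sample $Y=X\beta+\sigma\varepsilon$, where $X\in\mathbb R^{n\times p}$ has rows $x_i^T$, the coefficient vector satisfies $\|\beta\|_0\le k$, and $\sigma>0$ is the noise level. The analyst sees a version $(\tilde X,\tilde Y)$ in which some observations have been replaced arbitrarily. Let $Q_h(b)$ be the sum of the $h$ smallest squared residuals $(\tilde y_i-\tilde x_i^Tb)^2$. The robust subset selection ("robust subsets") estimator of Thompson (2022) solves

$$
\min_b\ Q_h(b)\quad\text{s.t.}\quad\|b\|_0\le k. \tag{1.1}
$$

Thompson derived the breakdown point of the optimal value of (1.1), and computed solutions by mixed-integer optimization and by fast heuristics. His experiments distinguish two kinds of contamination. With outliers in $Y$ alone, the heuristics essentially matched the solver. Outliers in $X$ degraded the heuristics, slowed the solver, and were generally more damaging to the robust estimators in the study.

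These findings raise the question of whether the combinatorial search is necessary. NP-hardness of (1.1) does not answer it. Best subset selection is NP-hard, but $\ell_1$ methods replace it on well-conditioned designs. Least trimmed squares is NP-hard, but on well-conditioned designs one can downweight leverage points by convex optimization and then fit a convex loss. One might expect the two remedies to combine. This paper shows that, under a standard complexity hypothesis, no efficient method does the combined job on all such designs.

### 1.1 Regular samples

We ask that the clean sample look standard normal along every sparse direction. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 1.** The sample $Y=X\beta+\sigma\varepsilon$ is *$(s,\delta)$-regular* if, whenever $\|u\|_0\le s$ and $\|u\|^2+u_0^2=1$, the $n$ numbers $x_i^Tu+u_0\varepsilon_i$ have

1. mean square in $[1-\delta,1+\delta]$, and
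2. an empirical distribution function uniformly within $\delta$ of the standard normal one.

The first requirement with $u_0=0$ is the restricted isometry property of Candès and Tao (2005). The second ensures that this property is not carried by a few rows that an adversary could remove. Independent standard normal predictors and noise are regular with high probability once $n/(s\log p)$ is large. We are interested in $s=Ck$, with $C$ an arbitrarily large constant and $\delta$ an arbitrarily small one.

### 1.2 Contributions and organization

Our main result, Theorem 1, is the last row of the table below. The other rows follow from short arguments of a known kind and serve to isolate the source of the difficulty. All guarantees are worst-case over regular samples, and the first three require $\delta$ to be small enough.

| Order of regularity | Contamination | Estimator | Error |
|---|---|---|---|
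| $2k$ | $X$ and $Y$, any fixed fraction below $1/2$ | robust subsets | $O(\sigma)$ |
| $1024k$ | $Y$ only, fraction $1/50$ | polynomial time | $O(\sigma)$ |
| $p$ | $X$ and $Y$, fraction $1/50$ | polynomial time | $O(\sigma)$ |
| $Ck$, any fixed $C$ | $X$ only, vanishing fraction | any in polynomial time, under randomized ETH | no fixed improvement on $\hat\beta=0$ |

To our knowledge, this is the first lower bound for robust sparse regression that holds on restricted isometry designs and rests on a worst-case complexity assumption. It covers every polynomial-time estimator, whatever its loss function and whether or not it is sparse or equivariant.

Section 2 reviews earlier work. Section 3 states the results. Section 4 constructs the hard samples, and Section 5 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Sparse regression and restricted isometry

Sparse least squares is NP-hard (Natarajan, 1995). Lower bounds for relaxed versions of the problem exploit poorly conditioned designs (Zhang et al., 2014; Foster et al., 2015; Lin et al., 2026). This is unavoidable, because $\ell_1$ minimization has error $O(\sigma)$ under restricted isometry (Candès et al., 2006).

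Certifying restricted isometry is also hard (Natarajan and Wu, 2014; Weed, 2018). That does not imply hardness of estimation, since an estimator can benefit from a property it cannot verify.

A related problem is to decide whether a subspace contains a nearly sparse vector. Barak et al. (2012) proved ETH-hardness of approximating the $2\to4$ norm, building on the birthday-paradox protocol of Aaronson et al. (2009). Bhattiprolu et al. (2024) proved inapproximability for exact sparsity and discuss why its analytic variants resist current techniques. Our reduction needs a gap in Euclidean mass, between almost all of it and almost none of it, and we construct such a gap in Proposition 3.

### 2.2 Efficient robust regression

When only $Y$ is contaminated, the least absolute deviation (LAD) Lasso of Wang et al. (2007) and its relatives tolerate a constant fraction of outliers on Gaussian designs (Karmalkar and Price, 2019). Without sparsity, outliers in $X$ can be filtered out before a convex fit (Pensia et al., 2020). With both sparsity and outliers in $X$, polynomial-time estimators are known when $n$ is of order $k^2$, up to logarithms (Balakrishnan et al., 2017; Liu et al., 2020; Liu and Novikov, 2024). Their distributional assumptions constrain dense directions as well as sparse ones.

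Existing lower bounds are mainly of two kinds. Worst-case results treat optimization problems on unrestricted data (Bernholt, 2006; Hardt and Moitra, 2013; Price et al., 2022). Average-case results treat Gaussian designs with a limited sample size. The closest of these to ours is due to Brennan and Bresler (2020), who derived a $k^2$ sample barrier for small estimation error from a variant of the planted clique conjecture. Liu and Novikov (2024) and Adil et al. (2026) give bounds for restricted classes of algorithms. For mean estimation, Hopkins and Li (2019) obtained worst-case barriers from the small-set expansion hypothesis.

## 3 Breakdown point

The classical breakdown point (Donoho and Huber, 1983) asks only that an estimate remain bounded. The estimator $\hat\beta=0$ meets this requirement, and its objective value in (1.1) also stays bounded under $n-h$ replacements. To compare algorithms, we require a bound that does not grow with the signal.

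**Definition 2.** A possibly randomized estimator *withstands the fraction $\rho$* if there are constants $C,\delta,\Gamma>0$ with the following property. For every $(Ck,\delta)$-regular sample with $\|\beta\|_0\le k$, and every replacement of at most $\rho n$ observations, it satisfies $\|\hat\beta-\beta\|\le\Gamma\sigma$ with probability at least $2/3$.

Estimators may use $k$, $\sigma$ and $\rho$. When running time is discussed, their inputs are rational.

**Proposition 1.** *Suppose at most $m$ observations of an $(s,\delta)$-regular sample are replaced. Let $m<h\le n-m$ and $\gamma=(h-m)/n$, and suppose $\delta\le\gamma/8$. Then*

$$
Q_h(\beta)\le(1+\delta)n\sigma^2,\qquad Q_h(b)\ge\frac{n\gamma^3}{32}\|b-\beta\|^2\quad\text{whenever }\|b\|_0\le s-k .
$$

*In particular, if $s\ge2k$, every solution of (1.1) satisfies $\|\hat\beta-\beta\|\le6\gamma^{-3/2}\sigma$.*

Thus robust subsets with $h=n-\lfloor\rho n\rfloor$ withstands every $\rho<1/2$. In two situations no search is needed.

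**Proposition 2.** *Suppose at most $n/50$ observations of an $(s,1/100)$-regular sample are replaced, and that either (i) $s\ge1024k$ and $\tilde X=X$, or (ii) $s=p$. Then an estimate with $\|\hat\beta-\beta\|\le17\sigma$ can be computed in polynomial time.*

Randomized ETH asserts that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$. We can now state the main result.

**Theorem 1.** *Assume randomized ETH. Fix $C\ge1$, $\delta>0$, $c\in(0,1)$ and a rational $\sigma>0$. No randomized polynomial-time estimator has the following property for all large $p$. For every $(Ck,\delta)$-regular sample $Y=X\beta+\sigma\varepsilon$ with $\|\beta\|_0\le k$ and $\|\beta\|=1$, and every $\tilde X$ that differs from $X$ in at most*

$$
n\exp\{-(\log p)^{1/10}\}
$$

*rows, its output on $(\tilde X,Y)$ satisfies $\|\hat\beta-\beta\|\le1-c$ with probability at least $2/3$.*

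The null model has error exactly one on these samples, while robust subsets has error $O(\sigma)$ and $\sigma$ can be as small as we like.

**Corollary 1.** *Assume randomized ETH.*

1. *No polynomial-time estimator withstands any fraction $\rho>0$.*
2. *Fix $C,\Gamma\ge1$, $\delta>0$ and $\rho\in(0,1/2)$, and let $h=n-\lfloor\rho n\rfloor$. No polynomial-time algorithm finds, with probability at least $2/3$ on every $(Ck,\delta)$-regular sample with at most $\rho n$ replacements, a vector with at most $\Gamma k$ nonzeros whose objective value is at most $\Gamma$ times the optimum of (1.1).*

Three remarks clarify the scope of these results.

- The hard samples can be taken high-dimensional, with $n=o(p)$. The same proof works for any larger $n$ that is polynomial in $p$, so the obstacle persists beyond $n=k^2$.
- The clean observations are independent and identically distributed. Their noise is a standard normal variable independent of the predictors, plus a term of vanishing mean square.
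- The clean predictors are far from normal in some dense directions. Theorem 1 therefore does not conflict with the algorithms of Section 2.2, and makes no claim about exactly Gaussian designs.

## 4 Reduction

We turn a 3-CNF formula into a graph, the graph into a subspace, and the subspace into a contaminated sample.

The starting point is the following consequence of the isolation lemma of Calabro et al. (2008) and the sparsification lemma of Impagliazzo et al. (2001). Under randomized ETH there is a constant $\Delta$ such that no bounded-error algorithm decides satisfiability in time $2^{o(N)}$ for 3-CNF formulas that have $N$ variables, at most $\Delta$ occurrences of each variable, and at most one satisfying assignment.

Fix such a formula. All limits below are as $N\to\infty$, uniformly over formulas.

### 4.1 A graph with one large clique

Let $d=\lfloor N^{1/5}\rfloor$, and let $K$ be a prime in $[8d,16d]$.

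**Lemma 1.** *In time $\exp\{O(N\log K/K)\}$ one can construct a graph whose vertices are partitioned into $K$ independent sets, called sites, with the following properties. If the formula is unsatisfiable, every clique has fewer than $K/2$ vertices. If it is satisfiable, there is a clique with one vertex in each site, called the true clique, and every clique not contained in it has fewer than $K/2$ vertices.*

The construction uses familiar tools: the consistency graph of Feige et al. (1996) and bivariate polynomial encodings (Polishchuk and Spielman, 1994; Aaronson and Wigderson, 2009). Guruswami et al. (2024) give related reductions from ETH. We include a proof because we need the large clique to be unique.

### 4.2 Polynomials supported on cliques

Attach an independent standard complex normal variable $z_v$, with $\mathrm E|z_v|^2=1$, to each vertex $v$. For a real vector $a$ indexed by sets $e$ of vertices, write

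$$
f_a(z)=\sum_e a_ez^e,\qquad z^e=\prod_{v\in e}z_v,\qquad\|f_a\|_r=(\mathrm E|f_a|^r)^{1/r}.
$$

The monomials are orthonormal, so $\|f_a\|_2=\|a\|$. Norms with $r>2$ control how much of this mass can lie on a rare event. The next lemma reduces their study to a single clique, however large the graph is.

**Lemma 2.** *Let $r>2$ and let $\mathcal A$ be a nonempty family of cliques of a finite graph. The maximum of $\|f_a\|_r$ over unit vectors supported on $\mathcal A$ is attained at an $a$ for which $\bigcup\{e:a_e\ne0\}$ is a clique.*

The proof adapts the weight-shifting argument of Motzkin and Straus (1965). It needs a convexity property of complex variables that is also used for sharp Khinchin inequalities (Baernstein and Culverhouse, 2002).

Within one clique, the variables can be indexed by sites. For a standard complex normal $z$ and $x\in[0,1]$, define

$$
U_x=|\sqrt{1-x}+\sqrt x\,z|^2,\qquad D(x)=\mathrm E[U_x\log U_x].
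$$

Let $\mu$ be the law of a random subset of $[K]=\{1,\dots,K\}$ that contains each site independently with probability $\alpha$.

**Lemma 3.** *Let $\alpha,\lambda\in(0,1/2]$, $r=2(1+\lambda)$ and $t\ge\alpha K$. Let $a$ be a unit vector supported on a family $\mathcal A$ of subsets of $[K]$, each of size at most $t$. Then, for an absolute constant $C_0$,*

$$
\log\|f_a\|_r^2\le\frac{\lambda}{1+\lambda}\left(KD(\alpha)+t-\alpha K-\frac{\alpha}{24}\log\frac1{\mu(\mathcal A)}\right)+C_0\lambda^2K .
$$

The product $\prod_{j\le K}(\sqrt{1-\alpha}+\sqrt\alpha\,z_j)$ has almost all its mass on an event of probability roughly $e^{-KD(\alpha)}$. Lemma 3 says that a polynomial of degree about $\alpha K$ on a small family of monomials cannot be as concentrated. Polyanskiy and Samorodnitsky (2019) prove refinements of hypercontractivity in a similar spirit on the Boolean cube.

### 4.3 A subspace with a hidden sparse vector

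Set

$$
\alpha=K^{-0.01},\qquad t=\lfloor\alpha K+K^{0.6}\rfloor,\qquad M=2^{\lceil N^{0.999}\rceil},\qquad L=M^8,\qquad p=2L,
$$

$$
k=\left\lceil Le^{-KD(\alpha)+2K^{0.6}}\right\rceil,\qquad s=\left\lfloor Le^{-KD(\alpha)+3K^{0.6}}\right\rfloor .
$$

Equation (B.2) below gives $\alpha/2\le D(\alpha)\le\alpha$ for large $N$. Hence $s/k\to\infty$, $s\ge M^7$ and $s\log^2p=o(p)$.

Let $\mathcal E$ be the family of cliques with at most $t$ vertices, including the empty one. Since $\log|\mathcal E|=O(\alpha N\log K)=O(N^{0.998}\log N)$, we have $|\mathcal E|\le M$ for large $N$, and $\mathcal E$ can be listed in time $M^{O(1)}$. Write $J(e)$ for the set of sites that $e$ meets.

If the formula is satisfiable, let $\mathcal E_0$ consist of the members of $\mathcal E$ contained in the true clique, and identify each with its set of sites. Otherwise let $\mathcal E_0$ be empty. Put $\mathcal E_1=\mathcal E\setminus\mathcal E_0$. Let $\nu$ be $\mu$ conditioned on sets of size at most $t$. In the satisfiable case, define the unit vector $a^0$ by $a^0_J=\sqrt{\nu(J)}$ on $\mathcal E_0$ and zero on $\mathcal E_1$.

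Draw independent copies $z^{(1)},\dots,z^{(L)}$ of $(z_v)$. Let $F\in\mathbb R^{p\times\mathcal E}$ be the matrix for which $Fa$ lists the real and imaginary parts of $f_a(z^{(l)})/\sqrt L$ for $l\le L$.

**Proposition 3.** *With probability $1-o(1)$, the following hold simultaneously for all $u$ with $\|u\|_0\le s$ and $\|u\|\le1$.*

*(a) $\|F^TF-I\|\le1/M$.*

*(b) $\|(F^Tu)_{\mathcal E_1}\|^2\le\exp(-K^{0.8})$.*

*(c) $\|(F^Tu)_{\mathcal A}\|^2\le\exp(-K^{0.1})$ for every $\mathcal A\subseteq\mathcal E_0$ with $\mu(\mathcal A)\le\exp(-K^{0.7})$.*

*(d) If the formula is satisfiable, there is a unit vector $\beta$ with $\|\beta\|_0\le k$ and $\|\beta-Fa^0\|=o(1)$.*

So the column space of $F$ nearly contains a $k$-sparse vector if the formula is satisfiable, and is nearly orthogonal to all $s$-sparse vectors if it is not.

### 4.4 The contaminated sample

It remains to generate regression data for $\beta$ without knowing $\beta$ or $\mathcal E_0$. Let $B=\lceil\exp(2K^{0.7})\rceil$, $\pi=\exp(-3K^{0.7})$ and $\Pi=I-FF^T$.

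> **Algorithm 1: Generating one observation**
>
> 1. Draw independently $J_1,\dots,J_B\sim\nu$, standard normal scalars $\zeta_1,\dots,\zeta_B,\xi$, and $g\sim N(0,I_p)$.
> 2. For each $b\le B$ and $e\in\mathcal E$, independently set $\omega_{b,e}=1$ with probability $1-\pi$, and $\omega_{b,e}=-(1-\pi)/\pi$ otherwise.
> 3. Define $\tilde\phi\in\mathbb R^{\mathcal E}$ by
> $$\tilde\phi_e=\sum_{b:\,J_b=J(e)}\frac{\zeta_b\,\omega_{b,e}}{\sqrt{B\,\nu(J_b)}} .$$
> 4. Output $\tilde x=F\tilde\phi+\Pi g$ and $y=B^{-1/2}\sum_b\zeta_b+\sigma\xi$.

The multipliers $\omega_{b,e}$ have mean zero, so $\tilde x$ and $y$ are uncorrelated. However, only $B$ of the multipliers in use belong to $\mathcal E_0$, and in almost every observation they all equal one. Those observations follow the linear model with coefficient $\beta$. The rare exceptions are leverage points that cancel the correlation.

**Proposition 4.** *Fix $\delta,\sigma>0$. Suppose the formula is satisfiable and $F$ and $\beta$ are as in Proposition 3. Let $(\tilde X,Y)$ consist of $n\ge s\log^2p$ independent outputs of Algorithm 1. With probability $1-o(1)$, there is a matrix $X$ that differs from $\tilde X$ in at most $n\exp\{-(\log p)^{1/10}\}$ rows and for which $Y=X\beta+\sigma\varepsilon$ is $(s,\delta)$-regular.*

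An estimator that improves on the null model finds a sparse vector correlated with the column space of $F$, and so reveals that the formula is satisfiable. Appendix A.3 gives the details.

## 5 Concluding remarks

Under randomized ETH, the guarantee that robust subsets enjoys on regular samples cannot be matched in polynomial time, even at a vanishing contamination fraction. The proof of Proposition 2 shows where the difficulty lies. A convex fit suffices once the rows are weighted so that no sparse direction has inflated variance. The hard step is therefore to find the leverage points in sparse directions. Efficient methods must rely on further assumptions about the clean predictors or the outliers.

Several questions remain. Our reduction takes subexponential time, so it does not establish NP-hardness. It needs $\sigma>0$, which leaves the noiseless case open. Finally, its contamination fraction vanishes more slowly than any power of $k$, and we do not know whether a fraction $k^{-c}$ is already enough.

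## Appendix A Breakdown point

### A.1 Proof of Proposition 1

At least $h$ observations are clean, and $\sum_i\varepsilon_i^2\le(1+\delta)n$. This gives the bound on $Q_h(\beta)$.

For $b$ as in the statement, put $\tau^2=\|b-\beta\|^2+\sigma^2$. By regularity, the fraction of the original observations with $|y_i-x_i^Tb|\le\gamma\tau/4$ is at most $0.8\gamma/4+2\delta\le\gamma/2$. Any $h$ observations include at least $\gamma n$ clean ones, so

$$
Q_h(b)\ge(\gamma n/2)(\gamma\tau/4)^2\ge n\gamma^3\|b-\beta\|^2/32 .
$$

The last assertion follows from $Q_h(\hat\beta)\le Q_h(\beta)$ and $32(1+\delta)\le36$. ∎

### A.2 Proof of Proposition 2

The argument follows Karmalkar and Price (2019) and Pensia et al. (2020). First find weights $w\in[0,1]^n$ such that

$$
\sum_iw_i\ge0.98n,\qquad\frac1n\sum_iw_i(\tilde x_i^Tu)^2\le2\|u\|^2\quad\text{whenever }\|u\|_0\le s .
$$

In case (i), take all weights equal to one. In case (ii), minimize the convex function $\|n^{-1}\sum_iw_i\tilde x_i\tilde x_i^T\|$ under the linear constraints, to accuracy $1/2$. The indicator of the clean rows shows that the minimum is at most $1.01$.

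Let $\lambda=2/\sqrt s$ in case (i) and $\lambda=0$ in case (ii). Let $\hat\beta$ solve the linear program

$$
\min_b\ \frac1n\sum_iw_i|\tilde y_i-\tilde x_i^Tb|+\lambda\|b\|_1 .
$$

With $O$ the set of replaced observations, define

$$
\ell(u)=\frac1n\sum_{i\notin O}w_i|\tilde x_i^Tu|-\frac1n\sum_{i\in O}w_i|\tilde x_i^Tu| .
$$

Let $u$ be an $s$-sparse unit vector. Integrating the empirical tail over $[0,2]$ gives $n^{-1}\sum_i|x_i^Tu|\ge0.78-0.04$. The numbers $1-w_i1(i\notin O)$ sum to at most $0.04n$. Two applications of Cauchy–Schwarz give

$$
\ell(u)\ge0.74-\sqrt{0.04\cdot1.01}-\sqrt{0.02\cdot2}\ge1/4 .
$$

Split $v=\hat\beta-\beta$ into blocks of $s$ coordinates in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|v\|_1/\sqrt s$, and in case (ii) there are no such blocks. Adding a block changes $\ell$ by at most $\sqrt2$ times its norm. Hence $\ell(v)\ge\|v\|/4-\lambda\|v\|_1$.

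Optimality of $\hat\beta$ and the triangle inequality give

$$
\ell(v)\le\frac{2\sigma}n\sum_i|\varepsilon_i|+\lambda(\|\beta\|_1-\|\hat\beta\|_1)\le2.01\sigma+2\lambda\sqrt k\,\|v\|-\lambda\|v\|_1 .
$$

Since $2\lambda\sqrt k\le1/8$, we obtain $\|v\|\le17\sigma$. ∎

### A.3 Proof of Theorem 1

Suppose such an estimator exists. Given a formula as in Section 4, construct $F$ and generate $n=\lceil s\log^2p\rceil$ observations by Algorithm 1. Run the estimator, stopping it at its polynomial time bound. If it returns a nonzero $\hat\beta$, let $u$ keep the $s$ entries of $\hat\beta/\|\hat\beta\|$ of largest magnitude, and accept if $\|F^Tu\|\ge c/2$. Reject in all other cases. The total time is $M^{O(1)}=2^{o(N)}$.

If the formula is unsatisfiable, then $\mathcal E_1=\mathcal E$. By Proposition 3(b), we reject with probability $1-o(1)$.

If it is satisfiable, Proposition 4 and $s\ge Ck$ show that $\|\hat\beta-\beta\|\le1-c$ with probability at least $2/3-o(1)$. In that event,

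$$
\hat\beta^T\beta/\|\hat\beta\|\ge\{1-(1-c)^2\}^{1/2}\ge c .
$$

The entries discarded in forming $u$ are at most $1/\sqrt s$ in magnitude, and $\|\beta\|_1\le\sqrt k$. By Proposition 3(d),

$$
\|F^Tu\|\ge u^TFa^0\ge c-\sqrt{k/s}-o(1),
$$

so we accept. This contradicts randomized ETH.

Finite precision causes no difficulty. Constant-factor approximations of $k$ and $s$ suffice. In time $M^{O(1)}$, one can generate rational data that, under a coupling, are entrywise within $p^{-2}$ of the ideal data with probability $1-o(1)$. Recomputing $\varepsilon$ from the rounded clean data changes each number in Definition 1 by $O(1/p)$. An $(s,\delta/2)$-regular sample therefore remains $(s,\delta)$-regular. ∎

### A.4 Proof of Corollary 1

For the first part, apply Theorem 1 with $c=1/2$ and $\sigma\le1/(2\Gamma)$.

For the second, increasing $C$ and decreasing $\delta$ only shrinks the class of samples. We may thus assume $C\ge\Gamma+1$ and $\delta\le(1-2\rho)/8$. By Proposition 1, the output would lie within $6\sqrt\Gamma(1-2\rho)^{-3/2}\sigma$ of $\beta$, contradicting the first part. ∎

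## Appendix B Reduction

### B.1 Proof of Lemma 1

*Arranging the formula in an array.* Split the variables into $d$ blocks of size at most $\lceil N/d\rceil$. Classify the clauses by the set of blocks they meet, which gives at most $d^3$ classes, and deal each class evenly into $d$ groups. The number of clauses in a given group that meet a given block is at most

$$
\Delta\lceil N/d\rceil/d+d^3=O(N/d^2).
$$

Let $m=O(N/d^2)$ be an integer at least three times this bound.

Work in the field $\mathbb F$ of order $K$, and let $H=\{1,\dots,d\}\subset\mathbb F$. Encode an assignment as an $H\times H$ array with entries in $\mathbb F^m$. Entry $(i,j)$ lists the values of the variables of block $j$ that occur in group $i$, padded with zeros.

An array encodes a satisfying assignment exactly when two sets of conditions hold:

- In each row, the listed values are Boolean, the padding is zero, and the clauses of the group are satisfied.
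- In each column, all copies of a variable agree.

Each row or column contributes at most $2dm$ equations of degree at most three. Write these as $R_i(\text{row }i)=0$ and $R'_j(\text{column }j)=0$, where $R_i$ and $R'_j$ map $(\mathbb F^m)^H$ to $(\mathbb F^{2m})^H$. The system has one solution if the formula is satisfiable and none otherwise.

*Polynomial encoding.* Interpolate the coefficients of these maps, with degree less than $d$, to define $R_x$ and $R'_x$ for all $x\in\mathbb F$. Let $Z(x)=\prod_{i\in H}(x-i)$. Consider triples $P=(P_0,P_1,P_2)$ of bivariate polynomials with values in $\mathbb F^m$, $\mathbb F^{2m}$ and $\mathbb F^{2m}$. All individual degrees are less than $d$, except that $P_1$ in its first variable and $P_2$ in its second have degree less than $3d$. Impose the identities

$$
R_x\big(P_0(x,\cdot)|_H\big)=Z(x)P_1(x,\cdot)|_H,\qquad R'_x\big(P_0(\cdot,x)|_H\big)=Z(x)P_2(\cdot,x)|_H. \tag{B.1}
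$$

Both sides have degree less than $4d$ in $x$.

If (B.1) holds, taking $x\in H$ shows that $P_0|_{H\times H}$ solves the system. Conversely, a solution determines $P_0$ by interpolation. The left sides of (B.1) then vanish on $H$, so division by $Z$ and interpolation determine $P_1$ and $P_2$. Thus (B.1) has exactly one solution $P$ if the formula is satisfiable and none otherwise.

*The graph.* A vertex in site $x\in\mathbb F$ is a pair $(\mathrm{row},\mathrm{col})$ of candidates for the univariate polynomials $P(x,\cdot)$ and $P(\cdot,x)$. They must obey the degree bounds, satisfy (B.1) at $x$, and have $\mathrm{row}(x)=\mathrm{col}(x)$. There are $K^{O(dm)}=\exp\{O(N\log K/K)\}$ candidates. Join vertices in distinct sites $x$ and $x'$ when they agree on the values at $(x,x')$ and $(x',x)$. A solution of (B.1) gives a clique of size $K$, which we take as the true clique.

Now take any clique whose set $T$ of sites has $|T|\ge K/2\ge4d$. It defines an array on $T\times T$ whose rows and columns obey the degree bounds. By interpolation, this array is the restriction of a triple $P$ with those degree bounds. The polynomials of each vertex agree with the restrictions of $P$ on $T$, and hence equal them. The identities (B.1) hold at $4d$ or more points, so they hold identically. The formula is therefore satisfiable, and the clique lies in the true clique. ∎

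### B.2 Proof of Lemma 2

For $A\in\mathbb C$ and a standard complex normal $z$, put $\psi_A(W)=\mathrm E|A+\sqrt Wz|^r$. The planar Laplacian of $|y|^r$ is $r^2|y|^{r-2}$, so the heat equation gives

$$
\psi_A'(W)=\frac{r^2}4\,\mathrm E|A+\sqrt Wz|^{r-2}.
$$

The function $|y|^{r-2}$ is subharmonic in the plane, so its averages over circles centered at $A$ increase with the radius. Hence $\psi_A'$ is nondecreasing and $\psi_A$ is convex.

Among the maximizers, choose one that involves the fewest vertices. Suppose it involves two nonadjacent vertices $v$ and $v'$. No monomial contains both, so

$$
f_a=A+Gz_v+G'z_{v'},
$$

where $G$ and $G'$ are nonzero and $A,G,G'$ depend on neither $z_v$ nor $z_{v'}$. Consider the polynomials $A+\sqrt x\,Gz_v+\sqrt{x'}\,G'z_{v'}$ along the segment

$$
x,x'\ge0,\qquad x\|G\|_2^2+x'\|G'\|_2^2=\|G\|_2^2+\|G'\|_2^2 .
$$

Their coefficient vectors are unit vectors supported on $\mathcal A$. Conditioning on the other variables shows that their $r$th absolute moment is $\mathrm E\,\psi_A(x|G|^2+x'|G'|^2)$, which is convex along the segment. One endpoint is therefore also a maximizer. It involves fewer vertices, a contradiction. ∎

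### B.3 Proof of Lemma 3

*Step 1: $D$ is uniformly concave.* For $A,W>0$, let $U=|\sqrt A+\sqrt Wz|^2$. Averaging over the argument of $z$ by Jensen's formula, and using that $|z|^2$ is standard exponential, gives

$$
\mathrm E\log U=\mathrm E\log\max(A,W|z|^2)=\log A+E_1(A/W),\qquad E_1(y)=\int_y^\infty\frac{e^{-\tau}}\tau\,d\tau .
$$

The heat equation gives $\partial_W\mathrm E[U\log U]=2+\mathrm E\log U$. It follows that

$$
\mathrm E[U\log U]=(A+W)\{\log A+E_1(A/W)\}+2W-We^{-A/W},
$$

because both sides have the same derivative in $W$ and the same limit as $W\to0$. Set $A=1-x$, $W=x$ and $y=(1-x)/x$. Differentiating in $x$ yields

$$
D'(x)=1-\int_0^1e^{-y\tau}d\tau,\qquad D''(x)=-(1+y)^2\int_0^1\tau e^{-y\tau}d\tau\le-\frac1{2e}\le-\frac16. \tag{B.2}
$$

The first inequality follows by restricting the integral to $\tau\le1/(1+y)$. Also $D(0)=0$ and $0\le D'\le1$, with $D'\ge1-1/y\ge1/2$ for $x\le1/3$.

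Let $\mathrm{KL}(x)$ be the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(\alpha)$. It is at most the chi-squared divergence, and hence at most $2(x-\alpha)^2/\alpha$. By (B.2),

$$
D(x)+\frac\alpha{24}\mathrm{KL}(x)\le D(\alpha)+D'(\alpha)(x-\alpha),\qquad x\in[0,1]. \tag{B.3}
$$

*Step 2: one variable.* We have $\mathrm EU_x=1$ and $\mathrm EU_x^2\le2$. Applying $e^\tau\le1+\tau+\tau^2\max(1,e^\tau)/2$ with $\tau=\lambda\log U_x$ gives, for an absolute constant $C_0$,

$$
\log\mathrm EU_x^{1+\lambda}\le\lambda D(x)+C_0\lambda^2. \tag{B.4}
$$

Put $\lambda'=\lambda/(1+\lambda)$, and define $\theta,q,w,\kappa$ by

$$
\frac\theta{1-\theta}=\frac{\lambda'\alpha}{24},\quad q=2(1-\theta),\quad\log w=\lambda'D'(\alpha),\quad\log\kappa=\lambda'\{D(\alpha)-\alpha D'(\alpha)\}+C_0\lambda^2 .
$$

We claim that, for all complex $b_0$ and $b_1$,

$$
\|b_0+b_1z\|_r^2\le\kappa\left\{(1-\alpha)^\theta|b_0|^q+\alpha^\theta w^{1-\theta}|b_1|^q\right\}^{2/q}. \tag{B.5}
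$$

By homogeneity and rotation invariance, we may take $b_0=\sqrt{1-x}$ and $b_1=\sqrt x$, and by continuity we may assume $0<x<1$. The expression in braces is then

$$
(1-x)\left(\frac{1-\alpha}{1-x}\right)^\theta+x\left(\frac\alpha x\right)^\theta w^{1-\theta}.
$$

By concavity of the logarithm, the logarithm of the right side of (B.5) is at least

$$
\log\kappa+x\log w-\frac{\lambda'\alpha}{24}\mathrm{KL}(x).
$$

By (B.3), this is at least $\lambda'D(x)+C_0\lambda^2$. By (B.4), that is at least the logarithm of the left side, which proves the claim.

*Step 3: tensorization.* We use the standard argument of Beckner (1975). Write $f_a=G_0+G_1z_K$, apply (B.5) conditionally on the other variables, and use the triangle inequality in $L^{r/q}$. This gives

$$
\|f_a\|_r^q\le\kappa^{q/2}\left\{(1-\alpha)^\theta\|G_0\|_r^q+\alpha^\theta w^{1-\theta}\|G_1\|_r^q\right\}.
$$

Induction over the variables, followed by Hölder's inequality and $w\ge1$, yields

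$$
\|f_a\|_r^2\le\kappa^K\Big\{\sum_{J\in\mathcal A}\mu(J)^\theta\big(w^{|J|}a_J^2\big)^{1-\theta}\Big\}^{1/(1-\theta)}\le\kappa^Kw^t\mu(\mathcal A)^{\theta/(1-\theta)} .
$$

Take logarithms and use $(t-\alpha K)D'(\alpha)\le t-\alpha K$. ∎

### B.4 Proof of Proposition 3

*Sampling and part (a).* We use a standard maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Consider a class of functions indexed by the unit ball of $\mathbb R^m$, vanishing at index zero, and Lipschitz in the index with constant $\Lambda(z)$. The expected largest deviation of an $L$-sample mean from its expectation is then $O(\|\Lambda\|_2\sqrt{m/L})$.

For $r\in[2,3]$, the functions $|f_a|^r$ satisfy this condition with $\Lambda=3\{1+(\sum_e|z^e|^2)^{3/2}\}$. Since $\mathrm E|z^e|^6\le6^t$, we have $\|\Lambda\|_2=O(M^{3/2}6^{t/2})$. The expected deviation is therefore $O(6^{t/2}/M^2)=o(1/M)$. With probability $1-o(1)$,

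$$
\sup_{\|a\|\le1}\Big|\frac1L\sum_{l}|f_a(z^{(l)})|^r-\|f_a\|_r^r\Big|\le\frac1M \tag{B.6}
$$

for the three values $r=2(1+\lambda)$ with $\lambda\in\{0,K^{-0.1},K^{-0.5}\}$. The case $r=2$ is (a).

*Parts (b) and (c).* Let $\mathcal A\subseteq\mathcal E$ be nonempty. Then $\|(F^Tu)_{\mathcal A}\|$ is the maximum of $u^TFa$ over unit vectors $a$ supported on $\mathcal A$. The support of $u$ involves at most $s$ of the $L$ sample points. Cauchy–Schwarz, Hölder's inequality, (B.6) and $\|f_a\|_r\ge1$ give

$$
\|(F^Tu)_{\mathcal A}\|^2\le2(s/L)^{\lambda/(1+\lambda)}\max_a\|f_a\|_r^2 .
$$

Suppose a maximizer lives on a single clique, and that the site sets of its monomials have total $\mu$-measure at most $e^{-T}$. Lemma 3 and the choices of $s$ and $t$ then give

$$
\|(F^Tu)_{\mathcal A}\|^2\le2\exp\left\{-\frac\lambda{1+\lambda}\left(\frac{\alpha T}{24}-4K^{0.6}\right)+C_0\lambda^2K\right\}. \tag{B.7}
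$$

For (c), all monomials lie in the true clique. Take $T=K^{0.7}$ and $\lambda=K^{-0.5}$. The exponent in (B.7) is $-(1+o(1))K^{0.19}/24$.

For (b), apply Lemma 2 to $\mathcal A=\mathcal E_1$. The resulting maximizer lives on a clique that contains a member of $\mathcal E_1$. By Lemma 1, this clique meets fewer than $K/2$ sites. The subsets of those sites have $\mu$-measure at most $(1-\alpha)^{K/2}$. Take $T=\alpha K/2$ and $\lambda=K^{-0.1}$. The exponent in (B.7) is $-(1+o(1))K^{0.88}/48$.

*Part (d).* In the variables of the true clique, let

$$
f^*=\prod_{j=1}^K(\sqrt{1-\alpha}+\sqrt\alpha\,z_j)=\sum_{J\subseteq[K]}\sqrt{\mu(J)}\,z^J .
$$

Chebyshev's inequality gives $\mu(|J|>t)\le K^{-0.2}$, so $\|f^*-f_{a^0}\|_2=o(1)$.

Let $S$ be the event $\log|f^*|^2\ge KD(\alpha)-K^{0.6}$. By Markov's inequality, $\mathrm P(S)\le e^{-KD(\alpha)+K^{0.6}}$. Under the probability measure with density $|f^*|^2$, the variable $\log|f^*|^2$ is a sum of $K$ independent terms with mean $D(\alpha)$ and uniformly bounded variance. Chebyshev's inequality gives $\mathrm E[|f^*|^21_{S^c}]=O(K^{-0.2})$, and hence $\mathrm E[|f_{a^0}|^21_{S^c}]=o(1)$.

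Keep the coordinates of $Fa^0$ that come from sample points in $S$, and set the others to zero. The expected number kept is $2L\,\mathrm P(S)=o(k)$. The expected squared norm of the discarded part is $o(1)$. By Markov's inequality, with probability $1-o(1)$ the resulting vector is $k$-sparse and within $o(1)$ of $Fa^0$. Its norm is $1+o(1)$ by (a), and normalizing it gives $\beta$. ∎

### B.5 Proof of Proposition 4

*The clean sample.* Define $\phi$ in the same way as $\tilde\phi$, but with $\omega_{b,e}$ replaced by one for every $e\in\mathcal E_0$. Put $x=F\phi+\Pi g$. For each $b$, exactly one $e\in\mathcal E_0$ has $J(e)=J_b$. Therefore

$$
\mathrm P(x\ne\tilde x)\le B\pi\le2\exp(-K^{0.7}).
$$

Here $K^{0.7}$ has order $N^{0.14}$, while $(\log p)^{1/10}=O(N^{0.1})$. Markov's inequality gives the stated bound on the number of replaced rows.

The $\zeta_b$ and the remaining multipliers are independent and centered. Consequently $\mathrm E\phi\phi^T$ is diagonal, and for every $a$,

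$$
\mathrm E(\phi^Ta)^2=\|a_{\mathcal E_0}\|^2+\frac{1-\pi}\pi\|a_{\mathcal E_1}\|^2. \tag{B.8}
$$

By construction, $\phi^Ta^0=B^{-1/2}\sum_b\zeta_b$. Hence $y=x^T\beta+\sigma\varepsilon$, where

$$
\varepsilon=\xi+\eta/\sigma,\qquad\eta=\phi^T(a^0-F^T\beta)-g^T\Pi\beta .
$$

Proposition 3(a) and (d) give $\|a^0-F^T\beta\|=o(1)$ and $\|\Pi\beta\|=o(1)$. The $\mathcal E_1$ part of $a^0-F^T\beta$ is $-(F^T\beta)_{\mathcal E_1}$. Since $\beta$ is sparse, Proposition 3(b) bounds its squared norm by $\exp(-K^{0.8})=o(\pi)$. Thus (B.8) gives $\mathrm E\eta^2=o(1)$.

*Distribution functions.* Fix $(u,u_0)$ as in Definition 1, and put $a=F^Tu$. All estimates below are uniform in $(u,u_0)$. Proposition 3(a) gives $\|a\|^2\le2$ and

$$
\|a\|^2+\|\Pi u\|^2+u_0^2=1+o(1). \tag{B.9}
$$

Let $\mathcal A=\{J\in\mathcal E_0:a_J^2>2e^{K^{0.7}}\nu(J)\}$. Then $\mu(\mathcal A)\le\nu(\mathcal A)\le e^{-K^{0.7}}$. Let $a'$ be the restriction of $a$ to $\mathcal E_0\setminus\mathcal A$. Proposition 3(b), (c) and (B.8) give

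$$
\|a-a'\|=o(1),\qquad\mathrm E\{\phi^T(a-a')\}^2=o(1).
$$

So, up to a term of mean square $o(1)$, the variable $x^Tu+u_0\varepsilon$ equals

$$
\phi^Ta'+g^T\Pi u+u_0\xi .
$$

Given $J_1,\dots,J_B$, this variable is centered normal with variance $V+\|\Pi u\|^2+u_0^2$, where

$$
V=\frac1B\sum_{b=1}^B\frac{(a'_{J_b})^2}{\nu(J_b)},\qquad\mathrm EV=\|a'\|^2,\qquad\mathrm{Var}(V)\le\frac{4e^{K^{0.7}}}B=o(1).
$$

By (B.9), the conditional variance tends to one in probability. The distribution function of $x^Tu+u_0\varepsilon$ therefore converges uniformly to the standard normal one.

The halfspaces in $(x,\varepsilon)$ with $\|u\|_0\le s$ form a class of VC dimension $O(s\log p)=o(n)$. The Vapnik–Chervonenkis inequality gives the second requirement of Definition 1 with probability $1-o(1)$.

*Mean squares.* Markov's inequality gives $n^{-1}\sum_i\eta_i^2=o(1)$ in probability, so we may replace $\varepsilon_i$ by $\xi_i$. Let $\Phi$ and $G$ be the matrices with rows $\phi_i^T$ and $g_i^T$. Write $v=G\Pi u+u_0(\xi_1,\dots,\xi_n)^T$. We must show that $\|\Phi a+v\|^2/n=1+o(1)$ uniformly.

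Each $\phi_e$ is conditionally normal with variance at most $\pi^{-2}\alpha^{-K}$. Hence $\mathrm E\|\phi\|^4\le3M^2\pi^{-4}\alpha^{-2K}\le M^3$ for large $N$. Since $n\ge M^7$, the matrix $\Phi^T\Phi/n-\mathrm E\phi\phi^T$ tends to zero in probability in Frobenius norm. With (B.8) and Proposition 3(b), this gives

$$
\|\Phi a\|^2/n=\|a\|^2+o(1).
$$

For a fixed support of $u$, the vectors $(\Pi u,u_0)$ lie in a subspace of dimension at most $s+1$. A standard normal matrix with $n'$ rows maps every unit vector of such a subspace to a vector whose length is within $\sqrt{s+1}+\tau$ of $\sqrt{n'}$, except with probability $2e^{-\tau^2/2}$. Take $\tau=2\sqrt{s\log p}$ and a union bound over the at most $p^s$ supports. With $n'=n$, this gives

$$
\|v\|^2/n=\|\Pi u\|^2+u_0^2+o(1).
$$

The column space of $\Phi$ has dimension at most $M$ and is independent of $G$ and the $\xi_i$. Applying the same bound conditionally on $\Phi$, with $n'\le M$, shows that the projection of $v$ onto this space has norm $O(\sqrt M+\sqrt{s\log p})=o(\sqrt n)$. Thus $v^T\Phi a=o(n)$.

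Adding the three terms and using (B.9) gives the first requirement of Definition 1. ∎
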